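\documentclass[journal,onecolumn,letterpaper,11pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bH}{{\sf H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Scal}{\operatorname{Scal}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hyptest}{\ \mathop{\gtreqqless}_{\bH_0}^{\bH_1}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Finite Sample Size Completeness and Min-Max Optimality of Weighted GLR Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint detection and estimation one chooses between two hypotheses and estimates the parameter of the chosen one. Moustakides proved that a weighted generalized likelihood ratio (GLR) test is optimum for this problem at any sample size, provided that the parameters take finitely many values and have known priors. We remove both restrictions. The figure of merit is the probability of deciding correctly and estimating within a tolerance. For positive densities that depend continuously on the parameter and satisfy a local integrability condition, we show that every scheme is matched by a weighted GLR test at all parameter values simultaneously. The comparison is uniform on compact sets, with an explicit loss and a small randomization that both vanish with the tolerance. For compact parameter sets we then solve the min-max problem in the same sense. Its solution is a weighted GLR test whose performance does not depend on the parameter, and under a smoothness and identifiability condition it is unique and nonrandomized. We also show that, in general, no fixed bounded cost can replace the vanishing tolerance. In Gaussian noise we compute the min-max test for an unknown amplitude, and we express the loss of the unweighted GLR test through the scalar curvature of the signal set.
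\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} radar that reports a target is expected to say where the target is, and a segmentation algorithm that reports a change is expected to say when it occurred. In such applications an answer is useful only if the decision and the estimate are both right. The usual tool is the generalized likelihood ratio (GLR) test, which produces the two at once. For the hypotheses
\begin{equation}
\bH_i:\quad X\sim f(X|\theta),\quad \theta\in\Theta_i,\quad i=0,1,
\end{equation}
its weighted form is
\begin{equation}
\frac{\sup_{\theta\in\Theta_1}\pi_1(\theta)f(X|\theta)}{\sup_{\theta\in\Theta_0}\pi_0(\theta)f(X|\theta)}\hyptest\lambda,
\label{eq:glr}
\end{equation}
and a maximizer under the selected hypothesis serves as the estimate. Constant weights $\pi_i$ give the classical GLR test with the maximum likelihood (ML) estimate. We first review what is known about \eqref{eq:glr} for a fixed number of samples.

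\textit{\underline{Known priors}:} The Bayesian theory of the joint problem goes back to Middleton and Esposito \cite{ME}. Moustakides \cite[Theorem 1]{M} considered finite sets $\Theta_i$ with known prior probabilities $\pi_i$. He proved that \eqref{eq:glr} maximizes the average probability of correct detection and estimation under $\bH_1$, subject to a lower bound on the same probability under $\bH_0$. For continuous parameters, \cite[Section IV.A]{M} accepts an estimate within a tolerance $\Delta$ and reaches \eqref{eq:glr} by a formal passage to the limit $\Delta\to0$. Such limits need care even for pure estimation \cite{BD}. Later work treats other constraints \cite{MJTW}, the larger of the two Bayesian estimation costs \cite{JTW}, and uncertainty in the conditional densities \cite{RFZ}, in each case with priors on the parameters. A recent survey is \cite{RZ}.

\textit{\underline{Unknown priors}:} The need for priors is singled out as a serious weakness in \cite[Section III.B]{M}, where the min-max problem is left unsolved. For finite parameter sets, Bayg\"un and Hero \cite{BH} had optimized worst-case errors under a false alarm constraint and obtained tests of the weighted GLR type. Restricted Bayes formulations appear in \cite{BDG,D}. For a continuum of parameters and a fixed tolerance, Wald's theory \cite{Wald} leads to Bayes rules. These integrate the likelihood over balls, against a prior that changes with $\Delta$ and need not have a density, so they are not of the form \eqref{eq:glr}.

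In this article we treat general parameter sets without priors. Theorem~\ref{th:complete} shows that the weighted GLR tests form a complete class: whatever scheme is proposed, one of them does as well at every parameter value, up to an explicit factor that tends to one with $\Delta$. The optimality statement of \cite{M} is the finite case of its converse part. Theorem~\ref{th:minmax} shows that least favorable weights exist and that one test of the form \eqref{eq:glr} solves the min-max problem as $\Delta\to0$, even against competitors designed for each $\Delta$. In both theorems the sample size is arbitrary and fixed.

Several of our tools are borrowed. The integral of the maximized likelihood is Shtarkov's \cite{Sh}, and Rissanen \cite{Ri} used it to express an optimality property of the ML estimate. Describing Pareto optimal allocations by products of ratios along cycles is due, for finitely many agents, to Barbanel \cite{Ba}. The exchange along a cycle, the construction of a potential from cyclical monotonicity and the gradient argument for uniqueness come from convex analysis and optimal transport \cite{Ro,Ru,GM}. We prove the versions that we need.

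\section{Combined Detection and Estimation Without Priors}
The data $X$ take values in a Borel set $\cX\subseteq\Real^N$, and $f(X|\theta)$ is a probability density with respect to a $\sigma$-finite measure $\mu$. The sets $\Theta_0,\Theta_1$ are nonempty, locally compact, separable metric spaces. They may be finite, unbounded, or of different dimensions. Let $\Theta$ be their disjoint union, with the distance $\rho$ set to infinity between the two parts. Then the closed ball $B(\theta,\Delta)$ lies in the same $\Theta_i$ as $\theta$. We assume throughout:
\begin{itemize}
\item[A1:] $f(X|\theta)$ is positive, Borel in $X$ and continuous in $\theta$.
\item[A2:] $\int\max_{\theta\in K}f(X|\theta)\,d\mu<\infty$ for every compact $K\subseteq\Theta$.
\end{itemize}
Both conditions hold for regular exponential families and for any continuously parametrized signal in white Gaussian noise.

\subsection{Detection/Estimation Schemes}
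A point of $\Theta$ names both a hypothesis and a parameter. A randomized detector followed by a randomized estimator is therefore a Markov kernel $Q(du|X)$ from $\cX$ to $\Theta$, which we call a \textit{scheme}. A scheme that does not depend on $X$ is called a \textit{guess}.

A \textit{weight} is an upper semicontinuous function $w:\Theta\to[0,\infty)$ that is not identically zero. We put
\begin{equation}
M_w(X)=\sup_{\theta\in\Theta}w(\theta)f(X|\theta),\qquad \Phi(w)=\int M_w\,d\mu.
\end{equation}
The function $M_w$ is positive. It is measurable, being the supremum of $yf(X|\theta)$ over a countable dense subset of $\{(\theta,y):0\le y\le w(\theta)\}$. We call $Q$ a \textit{$w$-GLR scheme} if
\begin{equation}
w(u)f(X|u)=M_w(X)\quad\text{for $\mu(dX)Q(du|X)$-almost all $(X,u)$.}
\label{eq:wglr}
\end{equation}
With $w=\pi_1$ on $\Theta_1$ and $w=\lambda\pi_0$ on $\Theta_0$ this is \eqref{eq:glr}, with some rule for breaking ties.

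\subsection{Performance Measure}
When the true parameter is $\theta$, the output of $Q$ has the distribution
\begin{equation}
\Pro_\theta^Q(A)=\int Q(A|X)f(X|\theta)\,d\mu.
\end{equation}
Our figure of merit is $\Pro_\theta^Q(B(\theta,\Delta))$, the probability that the decision is correct and the estimation error is at most $\Delta$. To study all small tolerances together we introduce the \textit{hit measure}
\begin{equation}
S_Q(A)=\int\!\!\int_A f(X|u)\,Q(du|X)\,d\mu.
\label{eq:hit}
\end{equation}
By A2 it is finite on compact sets. For finite $\Theta$, the number $S_Q(\{\theta\})$ is the probability of correct detection and estimation at $\theta$. We say that $Q'$ \textit{dominates} $Q$ if $S_{Q'}\ge S_Q$. A scheme is \textit{admissible} if every scheme that dominates it has the same hit measure.

To relate \eqref{eq:hit} to probabilities, take a compact set $K$, a tolerance $\Delta$ and a number $t\ge1$, and define
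\begin{equation}
\begin{split}
\omega(X)&=\sup\big\{[f(X|\theta)-tf(X|\theta')]^+:\ \rho(\theta,\theta')\le\Delta,\ \theta\in K\text{ or }\theta'\in K\big\},\\
\varepsilon&=\int\omega\,d\mu,\qquad \kappa_K(\Delta)=\min_{t\ge1}\,(t+\varepsilon).
\end{split}
\label{eq:kappa}
\end{equation}
The minimum is attained because $\varepsilon$ is lower semicontinuous in $t$, by Fatou's lemma. For small $\Delta$ the closed $\Delta$-neighborhood of $K$ is compact. Taking $t=1$ and using A1, A2 and dominated convergence, we get
\begin{equation}
\kappa_K(\Delta)\to1\quad\text{as }\Delta\to0.
\end{equation}
If $\Theta$ is finite, then $\kappa_K(\Delta)=1$ for small $\Delta$. If $f(X|\cdot)$ has Lipschitz constant $L(X)$, then $\kappa_K(\Delta)\le1+\Delta\int L\,d\mu$. If $\log f(X|\cdot)$ has a Lipschitz constant $L$ that does not depend on $X$, then $\kappa_K(\Delta)\le e^{L\Delta}$.

\begin{lemma}\label{le:compare}
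Let $E_Q(A)=\int\omega(X)Q(A|X)\,d\mu$, a measure of total mass $\varepsilon$. For all $\theta\in K$ and all Borel sets $A\subseteq B(\theta,\Delta)$,
\begin{equation}
\Pro_\theta^Q(A)\le tS_Q(A)+E_Q(A),\qquad S_Q(A)\le t\Pro_\theta^Q(A)+E_Q(A).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $u\in A$ we have $f(X|\theta)\le tf(X|u)+\omega(X)$, and the same with $u$ and $\theta$ exchanged. Integrate both inequalities against $Q(du|X)\,d\mu$ over $u\in A$.
\end{IEEEproof}

We also need a standard compactness property. Fix $\theta^\circ\in\Theta$ and write
\begin{equation}
P(dX)=f(X|\theta^\circ)\mu(dX),\qquad \ell_X(\theta)=\frac{f(X|\theta)}{f(X|\theta^\circ)}.
\end{equation}
Let $\bar\Theta=\Theta$ if $\Theta$ is compact, and let $\bar\Theta$ be the one-point compactification otherwise. By disintegration, kernels $Q$ from $\cX$ to $\bar\Theta$ correspond to probability measures $G=P(dX)Q(du|X)$ on $\Real^N\times\bar\Theta$ with first marginal $P$. For $A\subseteq\Theta$ we have
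\begin{equation}
S_Q(A)=\int_{\{u\in A\}}\ell_X(u)\,dG.
\label{eq:hitG}
\end{equation}

\begin{lemma}\label{le:compact}
These measures $G$ form a weakly compact set. On this set, $\int h\,dS_Q$ is continuous for every continuous $h$ with compact support in $\Theta$.
\end{lemma}
\begin{IEEEproof}
The set is closed and tight, so it is compact by Prokhorov's theorem. Extend $h\ell_X$ by zero at infinity. By A1 and A2 the map $X\mapsto h\ell_X$ belongs to $L^1(P;C(\bar\Theta))$, where bounded continuous maps are dense. An approximation error $\eta$ in this space changes $\int h(u)\ell_X(u)\,dG$ by at most $\eta$, for every $G$. The functional is thus a uniform limit of weakly continuous ones.
\end{IEEEproof}

\subsection{Completeness of the Weighted GLR Tests}
We can now state the first main result.

\begin{theorem}\label{th:complete}
Assume A1 and A2.

(i) Every scheme $Q$ is dominated by an admissible scheme $Q^*$, and every admissible scheme is a $w$-GLR scheme for some weight $w$.

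(ii) Let $Q$ and $Q^*$ be as in (i). For every compact $K$ and every $\Delta$ with $\kappa=\kappa_K(\Delta)<\infty$, there are a guess $R$ and a probability $\eta\le1-\kappa^{-2}$ such that $Q^\Delta=(1-\eta)Q^*+\eta R$ satisfies
\begin{equation}
\Pro_\theta^{Q^\Delta}(A)\ge\kappa^{-2}\,\Pro_\theta^{Q}(A)\quad\text{for all $\theta\in K$ and all Borel $A\subseteq B(\theta,\Delta)$.}
\label{eq:uniform}
\end{equation}

(iii) Conversely, a $w$-GLR scheme with $\Phi(w)<\infty$ is admissible. It maximizes $\int_{\Theta_1}w\,dS_Q$ among all schemes $Q$ for which $\int_{\Theta_0}w\,dS_Q$ is no smaller than its own value. In particular, for compact $\Theta$ the admissible schemes are exactly the weighted GLR schemes.
\end{theorem}

\begin{IEEEproof}
We prove (i) in three steps.

\textit{An admissible scheme dominating $Q$.} Choose continuous, compactly supported weights $h_j$ such that the sets $\{h_j>0\}$ cover $\Theta$, and scale them so that $\Phi(h_j)\le2^{-j}$. By Lemma~\ref{le:compact}, the functional $I(Q')=\sum_j\int h_j\,dS_{Q'}$ is finite and continuous. By the same lemma, the kernels $Q'$ into $\bar\Theta$ with $S_{Q'}\ge S_Q$ form a nonempty compact set. Take a maximizer of $I$ on this set and move any mass at infinity to $\theta^\circ$. This does not decrease the hit measure, so we obtain a maximizer $Q^*$ that is a scheme. If $S_{Q'}\ge S_{Q^*}$, maximality gives $\int h_j\,dS_{Q'}=\int h_j\,dS_{Q^*}$ for every $j$, and hence $S_{Q'}=S_{Q^*}$. Thus $Q^*$ is admissible.

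\textit{An inequality along cycles.} Let $Q^*$ be any admissible scheme, with joint measure $G$. Let $\cL$ be the space of positive continuous functions on $\Theta$, with uniform convergence on compact sets. It is separable and metrizable, the map $X\mapsto\ell_X$ is measurable, and $(\ell,u)\mapsto\ell(u)$ is continuous. Let $\Gamma\subseteq\cL\times\Theta$ be the support of the law of $(\ell_X,u)$ under $G$. This set has probability one. We claim that for all $(\ell_1,u_1),\ldots,(\ell_n,u_n)\in\Gamma$, with indices taken modulo $n$,
\begin{equation}
\prod_{k=1}^n\ell_k(u_{k+1})\le\prod_{k=1}^n\ell_k(u_k).
\label{eq:cycle}
\end{equation}
Suppose that this fails. By continuity there are open neighborhoods $L_k$ of $\ell_k$ and $U_k$ of $u_k$, and positive numbers $a_k,b_k$, such that
\begin{equation}
\ell(u)\le a_k\ \text{on }L_k\times U_k,\qquad \ell(u)\ge b_k\ \text{on }L_k\times U_{k+1},\qquad \prod_kb_k>\prod_ka_k.
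\label{eq:ab}
\end{equation}
The event $\{\ell_X\in L_k,\,u\in U_k\}$ has positive probability. Let $G_k$ be $G$ conditioned on this event, and let $m_k$ and $p_k$ be its marginals on $\cX$ and $\Theta$. Set $\gamma_1=1$ and $\gamma_k=\gamma_{k-1}b_{k-1}/a_k$ for $2\le k\le n$, and consider
\begin{equation}
G'=G+\eta\sum_{k=1}^n\gamma_k\,(m_k\otimes p_{k+1}-G_k).
\end{equation}
Each $G_k$ is bounded by a multiple of $G$, so $G'$ is nonnegative for small $\eta>0$. Its first marginal is $P$, so it defines a scheme $Q'$. From \eqref{eq:hitG} and \eqref{eq:ab},
\begin{equation}
S_{Q'}\ge S_{Q^*}+\eta\sum_{k=1}^n\gamma_k(b_kp_{k+1}-a_kp_k)
=S_{Q^*}+\eta\,a_1\left(\frac{\prod_kb_k}{\prod_ka_k}-1\right)p_1.
\end{equation}
The last term is a nonzero positive measure and $S_{Q^*}$ is finite on compact sets. This contradicts admissibility and proves \eqref{eq:cycle}.

\textit{Construction of the weight.} Fix $(\ell_0,u_0)\in\Gamma$ and, following Rockafellar \cite{Ro}, define
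\begin{equation}
w(\theta)=\inf\prod_{k=0}^n\frac{\ell_k(u_k)}{\ell_k(u_{k+1})},\qquad u_{n+1}=\theta.
\label{eq:w}
\end{equation}
The infimum is over $n\ge0$ and over all chains $(\ell_1,u_1),\ldots,(\ell_n,u_n)\in\Gamma$. As an infimum of positive continuous functions, $w$ is finite, nonnegative and upper semicontinuous. The choice $n=0$ and \eqref{eq:cycle} give $w(u_0)=1$, so $w$ is a weight. Now let $(\ell,u)\in\Gamma$ and $\theta\in\Theta$. Appending $(\ell,u)$ to the chains that define $w(u)$ gives $w(\theta)\le w(u)\ell(u)/\ell(\theta)$. Hence $u$ maximizes $w\ell$. Since $(\ell_X,u)\in\Gamma$ almost surely, \eqref{eq:wglr} holds. This proves (i).

For (ii), let $t$ attain the minimum in \eqref{eq:kappa}. On subsets of $B(\theta,\Delta)$ with $\theta\in K$, Lemma~\ref{le:compare} gives
\begin{equation}
\Pro^Q_\theta\le tS_Q+E_Q\le tS_{Q^*}+E_Q\le t^2\Pro_\theta^{Q^*}+tE_{Q^*}+E_Q.
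\end{equation}
Take $Q^\Delta=(t^2Q^*+tE_{Q^*}+E_Q)/Z$, where $Z=t^2+t\varepsilon+\varepsilon\le\kappa^2$. This scheme satisfies \eqref{eq:uniform}, and it uses a guess with probability $1-t^2/Z\le1-\kappa^{-2}$.

Part (iii) rests on the argument of \cite{M}. For every scheme $Q$,
\begin{equation}
\int w\,dS_Q=\int\!\!\int w(u)f(X|u)\,Q(du|X)\,d\mu\le\Phi(w).
\label{eq:weak}
\end{equation}
When $\Phi(w)<\infty$, equality holds if and only if $Q$ is a $w$-GLR scheme. The constrained optimality follows by splitting the integral over $\Theta_0$ and $\Theta_1$. Next suppose that $Q'$ dominates a $w$-GLR scheme $Q$. Then $Q'$ also attains equality in \eqref{eq:weak}, so it is a $w$-GLR scheme and $S_{Q'}=S_Q$ on $\{w>0\}$. Both measures vanish on $\{w=0\}$, because $M_w>0$. Hence $Q$ is admissible. Finally, on a compact $\Theta$ every weight is bounded, and $\Phi(w)<\infty$ by A2.
\end{IEEEproof}

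\textit{Remark 1:} Let $\Theta$ be finite, with $w=\pi_1$ on $\Theta_1$ and $w=\lambda\pi_0$ on $\Theta_0$. Then $\int_{\Theta_i}\pi_i\,dS_Q$ is the average probability of correct detection and estimation under $\bH_i$. The constrained optimality in (iii), which does not use positivity of $f$, is the optimality statement of \cite[Theorem 1]{M}.

\textit{Remark 2:} The scheme $Q^*$ depends on neither $K$ nor $\Delta$. By integration, \eqref{eq:uniform} extends to every prior on $K$ and every nonnegative reward that vanishes for wrong decisions and for errors larger than $\Delta$. One weighted GLR test therefore matches $Q$ under all these criteria at once.

\textit{Remark 3:} Let $X\sim\mathcal N(s(\theta),\sigma^2I)$ with $s$ one-to-one on $\Theta$. Then the weight determines the scheme. Indeed, if a $w$-GLR scheme exists, the convex function $\log M_w(X)+\|X\|^2/2\sigma^2$ is finite almost everywhere, hence finite everywhere and differentiable almost everywhere. Its gradient equals $s(u)/\sigma^2$ for every maximizer $u$, so ties have probability zero.

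\textit{Remark 4:} The condition $\Phi(w)<\infty$ cannot be dropped from (iii). Let $X\sim\mathcal N(\theta,1)$ for $\theta\in\Theta_1=\Real$, with $w=e^\theta$ on $\Theta_1$ and $w=0$ on $\Theta_0$. The resulting estimate $X+1$ has $e^{-1/2}$ times the hit measure of the estimate $X$.

\section{Optimum Min-Max Scheme}
From now on $\Theta_0$ and $\Theta_1$ are compact. On a continuum the probability of success is of the order of the volume of a ball, and we normalize it accordingly. Let $\nu_i$ be a nonzero finite measure on $\Theta_i$, and let $v_i(\Delta)=\sup_{\theta\in\Theta_i}\nu_i(B(\theta,\Delta))$. We assume that small balls have nearly equal volumes, in the following sense.
\begin{itemize}
\item[A3:] There are finite measures $R_{i,\Delta}$ on $\Theta_i$, with masses $r_i(\Delta)\to0$ as $\Delta\to0$, such that $(\nu_i+R_{i,\Delta})(B(\theta,\Delta))\ge v_i(\Delta)$ for all $\theta\in\Theta_i$.
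\end{itemize}
For a finite set with counting measure, $v_i=1$ and $R_{i,\Delta}=0$ when $\Delta$ is small. For a compact Riemannian manifold without boundary, with its volume measure, we can take $R_{i,\Delta}=O(\Delta^2)\nu_i$. A3 also holds for Lebesgue measure on any compact subset of $\Real^d$ with positive volume and a boundary of zero volume. In that case we take a maximal $\Delta$-separated set among the points of $\Theta_i$ within $\Delta$ of the boundary, and place mass $v_i$ at each of its points. The total mass is at most $2^d$ times the volume of the $2\Delta$-neighborhood of the boundary, which tends to zero.

The min-max counterpart of the problem in \cite{M} is
\begin{equation}
c_\Delta(\beta)=\sup\{J_1(Q,\Delta):J_0(Q,\Delta)\ge\beta\},\qquad
J_i(Q,\Delta)=\inf_{\theta\in\Theta_i}\frac{\Pro^Q_\theta(B(\theta,\Delta))}{v_i(\Delta)}.
\label{eq:problem}
\end{equation}
For finite $\Theta_0$, small $\Delta$ and $\beta=1-\alpha$, the constraint bounds the probability of a detection/estimation error by $\alpha$ at every point of $\Theta_0$. For a simple $\bH_0$ it is the false alarm constraint.

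Consider the set
\begin{equation}
\cA=\{(\beta,c)\in[0,\infty)^2:\ S_Q\ge\beta\nu_0+c\nu_1\text{ for some scheme }Q\}.
\end{equation}
It is convex because $Q\mapsto S_Q$ is affine, bounded by A2, and closed by Lemma~\ref{le:compact}. Let $\beta_{\max}$ be its largest first coordinate, so that $\beta_{\max}=1$ for a simple $\bH_0$. Let $c(\beta)=\max\{c:(\beta,c)\in\cA\}$. The guess $\nu_1/\nu_1(\Theta_1)$ shows that $c(0)>0$. Being concave, $c(\beta)$ is therefore positive and continuous on $(0,\beta_{\max})$.

\begin{theorem}\label{th:minmax}
Assume A1--A3, let $0<\beta<\beta_{\max}$, and put $c=c(\beta)$.

(i) We have
\begin{equation}
c=\min_{\pi_0,\pi_1,\lambda}\left\{\int\max\Big\{\max_{\theta\in\Theta_1}\pi_1(\theta)f(X|\theta),\ \lambda\max_{\theta\in\Theta_0}\pi_0(\theta)f(X|\theta)\Big\}d\mu-\lambda\beta\right\},
\label{eq:dual}
\end{equation}
where $\lambda>0$ and $\pi_i$ ranges over the upper semicontinuous probability densities with respect to $\nu_i$. The minimum is attained. For any minimizer, $\pi_i>0$ almost everywhere with respect to $\nu_i$, and the ties in \eqref{eq:glr} can be broken so that the resulting scheme $Q^*$ satisfies
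\begin{equation}
S_{Q^*}=\beta\nu_0+c\nu_1.
\label{eq:equalizer}
\end{equation}
Conversely, if a weighted GLR scheme has hit measure $\beta\nu_0+c'\nu_1$, then $c'=c$.

(ii) For every $\Delta>0$, every scheme with $J_0(Q,\Delta)\ge\beta$ has $J_1(Q,\Delta)\le c$.

(iii) Let $\bar\kappa=\kappa_\Theta(\Delta)+\beta r_0(\Delta)+cr_1(\Delta)$. Replacing $Q^*$ by a suitable guess with probability at most $1-1/\bar\kappa$ gives a scheme with $J_0\ge\beta/\bar\kappa$ and $J_1\ge c/\bar\kappa$. As $\Delta\to0$, we have $\bar\kappa\to1$ and $c_\Delta(\beta)\to c$.

(iv) Let $c'\ge0$. A scheme $Q$, mixed with guesses whose probability vanishes as $\Delta\to0$, can achieve $\liminf J_0\ge\beta$ and $\liminf J_1\ge c'$ if and only if $S_Q\ge\beta\nu_0+c'\nu_1$. For $c'=c$, any such $Q$ satisfies \eqref{eq:equalizer} and has the form \eqref{eq:glr} with the weights and threshold of (i).
\end{theorem}

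We call a scheme \textit{min-max} if it satisfies \eqref{eq:equalizer}.

\begin{IEEEproof}
Put $\nu=\beta\nu_0+c\nu_1$. We first show that
\begin{equation}
S_Q\ge\nu\quad\text{implies}\quad S_Q=\nu.
\label{eq:nowaste}
\end{equation}
Otherwise the density $\chi=d\nu/dS_Q\in[0,1]$ is less than one on a set of positive $S_Q$-measure. Modify $Q$ by keeping its output $u$ with probability $\chi(u)$, and otherwise drawing the output from $\nu_1/\nu_1(\Theta_1)$. The replacement probability $p(X)=\int(1-\chi(u))Q(du|X)$ is positive on a set of positive $\mu$-measure. The hit measure of the new scheme is at least
\begin{equation}
\nu+\frac{\nu_1}{\nu_1(\Theta_1)}\int p(X)\min_{\theta\in\Theta_1}f(X|\theta)\,d\mu.
\end{equation}
The integral is positive by A1 and compactness. This contradicts the definition of $c$ and proves \eqref{eq:nowaste}.

(i) Take $Q^*$ with $S_{Q^*}\ge\nu$. By \eqref{eq:nowaste} it satisfies \eqref{eq:equalizer} and is admissible. By Theorem~\ref{th:complete} it is a $w$-GLR scheme for some weight $w$. This weight is bounded, and $\nu(\{w=0\})=S_{Q^*}(\{w=0\})=0$. After scaling we can therefore write $w=\pi_1$ on $\Theta_1$ and $w=\lambda\pi_0$ on $\Theta_0$, with probability densities $\pi_i$ and $\lambda>0$.

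For any triple $(\pi_0',\pi_1',\lambda')$ with associated weight $w'$, inequality \eqref{eq:weak} gives
\begin{equation}
c+\lambda'\beta=\int w'\,dS_{Q^*}\le\Phi(w').
\end{equation}
Equality holds exactly when $Q^*$ is a $w'$-GLR scheme, and in particular for $w'=w$. This proves \eqref{eq:dual} and the statements about its minimizers. Finally, suppose that a weighted GLR scheme has hit measure $\beta\nu_0+c'\nu_1$. Then $c'\le c$, so it is dominated by $Q^*$. It is admissible by Theorem~\ref{th:complete}(iii), and hence $c'=c$.

(ii) Given $Q$, define $Q'$ as follows. When $Q$ outputs $u\in\Theta_i$, draw a new output from the subprobability measure $\nu_i(\,\cdot\cap B(u,\Delta))/v_i(\Delta)$, and keep $u$ with the remaining probability. Since $\theta\in B(u,\Delta)$ is equivalent to $u\in B(\theta,\Delta)$, Fubini's theorem gives, for $A\subseteq\Theta_i$,
\begin{equation}
S_{Q'}(A)\ge\int_A\frac{\Pro^Q_\theta(B(\theta,\Delta))}{v_i(\Delta)}\,\nu_i(d\theta)\ge J_i(Q,\Delta)\,\nu_i(A).
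\end{equation}
If $J_0\ge\beta$, it follows that $(\beta,J_1)\in\cA$, and so $J_1\le c$.

(iii) Let $t$ attain the minimum in \eqref{eq:kappa} with $K=\Theta$, and define the scheme
\begin{equation}
Q^\Delta=\big(tQ^*+E_{Q^*}+\beta R_{0,\Delta}+cR_{1,\Delta}\big)/\bar\kappa.
\label{eq:repair}
\end{equation}
For $\theta\in\Theta_1$ and $B=B(\theta,\Delta)$, Lemma~\ref{le:compare} and A3 give
\begin{equation}
\bar\kappa\,\Pro_\theta^{Q^\Delta}(B)\ge S_{Q^*}(B)+cR_{1,\Delta}(B)=c\,(\nu_1+R_{1,\Delta})(B)\ge c\,v_1(\Delta).
\end{equation}
The same holds on $\Theta_0$ with $\beta$ in place of $c$. To meet the constraint in \eqref{eq:problem} exactly, apply this construction at a level $\beta'\in(\beta,\beta_{\max})$. For small $\Delta$ the resulting scheme has $J_0\ge\beta$, so $\liminf c_\Delta(\beta)\ge c(\beta')$. Now let $\beta'\downarrow\beta$ and use (ii).

(iv) Sufficiency follows from \eqref{eq:repair} with $Q,c'$ in place of $Q^*,c$. For necessity, let $Q^\Delta=(1-\eta_\Delta)Q+\eta_\Delta R_\Delta$ with guesses $R_\Delta$ and $\eta_\Delta\to0$. Let $F\subseteq\Theta_i$ be closed, with closed $\Delta$-neighborhood $F^\Delta$, and choose $t$ as in (iii). By Lemma~\ref{le:compare} and Fubini's theorem,
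\begin{equation}
\begin{split}
J_i(Q^\Delta,\Delta)\,\nu_i(F)&\le\frac1{v_i(\Delta)}\int_F(tS_Q+E_Q+\eta_\Delta R_\Delta)(B(\theta,\Delta))\,\nu_i(d\theta)\\
&\le tS_Q(F^\Delta)+\varepsilon+\eta_\Delta.
\end{split}
\end{equation}
The right side tends to $S_Q(F)$. Finite Borel measures on a compact metric space are regular, so $S_Q\ge\beta\nu_0+c'\nu_1$. If $c'=c$, then $S_Q=S_{Q^*}$ by \eqref{eq:nowaste}. Thus $Q$ attains equality in \eqref{eq:weak} for the weight of any minimizer of \eqref{eq:dual}, and is a GLR scheme for that weight.
\end{IEEEproof}

\textit{Remark 5:} The theorem tells us when uniform weights are justified. The classical GLR test is min-max at level $\beta$ if and only if its hit measure has the form $\beta\nu_0+c'\nu_1$. If it satisfies $S_Q\ge\beta\nu_0$ but does not have this form, its limiting worst-case performance is strictly below $c$.

\textit{Remark 6:} For a Lipschitz signal in Gaussian noise, the guess in (iii) is needed only near the boundary. Here $|\log f(X|\theta)-\log f(X|\theta')|\le C\Delta(1+\|X\|)$ when $\rho(\theta,\theta')\le\Delta$. The choice $t=\exp\sqrt\Delta$ then gives $\varepsilon=O(e^{-a/\Delta})$ for some $a>0$. By Lemma~\ref{le:compare}, the unmodified scheme satisfies $\Pro^{Q^*}_\theta(B)\ge(c\nu_1(B)-\varepsilon)/t$ for $B=B(\theta,\Delta)$ and all $\theta\in\Theta_1$, and likewise on $\Theta_0$.

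\subsection{Special Case: Smooth Densities}
With discrete data and a continuous parameter, ties cannot be avoided and the min-max scheme must randomize. With continuous data there is a simple condition under which this does not happen.

\begin{corollary}\label{co:unique}
In Theorem~\ref{th:minmax}, let $\cX$ be open and connected, let $\mu$ be Lebesgue measure, and let $\nabla_X\log f(X|\theta)$ exist and be jointly continuous. Then the minimizer of \eqref{eq:dual} is unique, up to changing $\pi_i$ on a $\nu_i$-null set.

Suppose also that there is a $(\nu_0+\nu_1)$-null set $Z$ such that, for almost every $X$, the map $\theta\mapsto\nabla_X\log f(X|\theta)$ is one-to-one on $\Theta\setminus Z$. Then the min-max scheme is almost everywhere unique and nonrandomized.
\end{corollary}
\begin{IEEEproof}
For any weight $w$, the function $\log M_w$ is a finite supremum of locally equi-Lipschitz functions. It is therefore locally Lipschitz and differentiable almost everywhere. If $u$ is a maximizer at a point $X$ of differentiability, then $\log M_w-\log f(\cdot|u)$ has a minimum at $X$. Hence
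\begin{equation}
\nabla\log M_w(X)=\nabla_X\log f(X|u).
\label{eq:grad}
\end{equation}
Let $w,w'$ come from two minimizers. Since $Q^*$ is a GLR scheme for both, \eqref{eq:grad} shows that $\log M_w-\log M_{w'}$ has zero gradient almost everywhere, and so is constant. By \eqref{eq:wglr}, $w'/w$ is constant $S_{Q^*}$-almost everywhere. The constant is one, by \eqref{eq:equalizer} and the normalization of $\pi_1$.

A min-max scheme has $S_Q(Z)=0$, so it almost surely outputs a maximizer outside $Z$. By \eqref{eq:grad} and injectivity, there is only one such maximizer for almost every $X$.
\end{IEEEproof}

In Gaussian noise the injectivity condition says only that different parameters outside $Z$ give different signals. The set $Z$ allows for nested hypotheses.

\subsection{Discussion}
For continuous parameters, our bounds on probabilities match only as $\Delta\to0$. One may ask whether a better choice of cost and prior would make the GLR test exactly optimum, as it is for finite sets. In general it would not.

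Let $\Theta_1$ be the circle. Let $X\sim\mathcal N(0,I_4)$ under $\bH_0$ and $X\sim\mathcal N(s(\theta),I_4)$ under $\bH_1$, where
\begin{equation}
s(\theta)=(\cos\theta,\sin\theta,\cos2\theta,\sin2\theta).
\label{eq:harmonics}
\end{equation}
This is a periodic signal with two harmonics and an unknown delay. Fix a false alarm level $\alpha\in(0,1)$. The hit measure of the classical GLR test is invariant under rotations of the circle. By Remark~5 and Corollary~\ref{co:unique}, this test is the unique min-max scheme.

\begin{proposition}\label{pr:nocost}
In the model \eqref{eq:harmonics}, let $\pi$ be any prior on the circle. Let $C(U,\theta)$ be any bounded Borel cost for the estimate $U$, and let a miss have any bounded cost. Suppose that the classical GLR test with the ML estimate minimizes the average cost under $\bH_1$ among schemes with false alarm probability at most $\alpha$. Then, for $\pi$-almost every $\theta$, the function $C(\cdot,\theta)$ is constant Lebesgue-almost everywhere.
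\end{proposition}

Under such a cost the ML estimate is no better than a uniform guess. The proposition is related to the fact that the mode is not elicitable over large classes of densities \cite{He,HF}. Here the posteriors range over a single four-dimensional family, and the prior is arbitrary.

\begin{IEEEproof}
The estimator does not affect the constraint, and $\|s(\theta)\|$ is constant. So for almost every $X$ at which the test decides $\bH_1$, the ML estimate minimizes $\int C(U,\theta)e^{\langle X,s(\theta)\rangle}\pi(d\theta)$ over $U$.

For $y\in\Real^3$ put $q_y(\tau)=y_1\cos\tau+y_2\cos2\tau+y_3(2\sin\tau-\sin2\tau)$. Define $X(v,y)$ by the identity $\langle X(v,y),s(\theta)\rangle=q_y(\theta-v)$ in $\theta$. We have
\begin{equation}
q_y(0)-q_y(\tau)=(1-\cos\tau)\,[\,y_1+2y_2(1+\cos\tau)-2y_3\sin\tau\,].
\end{equation}
Let $Y$ be the open set where $|y_2|,|y_3|<1$ and $y_1$ exceeds a large constant. For $y\in Y$ the test decides $\bH_1$ at $X(v,y)$, with estimate $v$. The map $(v,y)\mapsto X$ is a local diffeomorphism there: its $y$-derivatives span the orthogonal complement of $s'(v)$, and $\langle\partial_vX,s'(v)\rangle=y_1+4y_2>0$. Consequently, for almost every $y\in Y$ and almost every $v$, the choice $U=v$ minimizes
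\begin{equation}
h(U,v)=\int C(U,\theta)\,e^{q_y(\theta-v)}\pi(d\theta).
\end{equation}

Fix such a $y$. The function $m(v)=\inf_Uh(U,v)$ is Lipschitz. For almost every $v$ we have $m(v)=h(v,v)$, and also $m'(v)=\partial_2h(v,v)$, because $h(v,\cdot)-m$ has a minimum at $v$. For any trigonometric polynomial $a$, the identity $\int(am)'\,dv=0$ now reads
\begin{equation}
\int\!\!\int C(v,\theta)\,\partial_v\big[a(v)b(\theta-v)\big]\,dv\,\pi(d\theta)=0,
\label{eq:annihilate}
\end{equation}
with $b=e^{q_y}$. The left side is an entire function of $y$, so it vanishes for all $y$. Differentiating at $y=0$ gives \eqref{eq:annihilate} whenever $b$ is a polynomial in $\cos\tau$ and $\sin\tau\,(1-\cos\tau)$. Every trigonometric polynomial has the form $b=P_1(\cos\tau)+\sin\tau\,P_2(\cos\tau)$, with $b'(0)=P_2(1)$. We have thus covered all those with $b'(0)=0$.

Let $b_n(\tau)=\sin\tau\,((1+\cos\tau)/2)^n$. Then $b_n'(0)=1$, while $b_n$ and $b_n'$ are uniformly bounded and tend to zero at every $\tau\ne0$. Apply \eqref{eq:annihilate} to $b-b'(0)b_n$ and let $n\to\infty$. By bounded convergence, \eqref{eq:annihilate} holds for every trigonometric polynomial $b$. Choosing $a(v)=e^{i(k+l)v}$ and $b(\tau)=e^{il\tau}$ gives
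\begin{equation}
\int\left[\int C(v,\theta)e^{ikv}\,dv\right]e^{il\theta}\,\pi(d\theta)=0
\end{equation}
for all integers $l$ and $k\ne0$. Hence, for $\pi$-almost every $\theta$, all Fourier coefficients of $C(\cdot,\theta)$ with $k\ne0$ vanish.
\end{IEEEproof}

\section{Example: Unknown Amplitude}
The converse in Theorem~\ref{th:minmax}(i) gives a way of computing the min-max scheme: it is enough to find a weighted GLR test whose hit measure is uniform on each $\Theta_i$. We apply this to a known waveform of unknown amplitude in Gaussian noise, where the matched filter output is $X\sim\mathcal N(\theta,1)$. Take
\begin{equation}
\Theta_0=\{0\},\qquad\Theta_1=[-b_-,-a_-]\cup[a_+,b_+],\qquad0\le a_\pm<b_\pm,
\end{equation}
with Lebesgue measure on $\Theta_1$ and $\beta=1-\alpha$. Let $\phi$ be the standard normal density and $\Psi(z)=\int_z^\infty\phi(u)\,du$. The related problem of estimating a bounded normal mean within a fixed tolerance, without detection, was studied in \cite{ZM}.

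\begin{proposition}\label{pr:amplitude}
For every $\alpha\in(0,1)$ there are unique $c>0$ and $z_+,z_-\in\Real$ such that
\begin{equation}
\int_{z_\pm-a_\pm}^\infty\frac{\phi(u)}{[c-\phi(u)]^+}\,du=b_\pm-a_\pm,\qquad\Psi(z_+)+\Psi(z_-)=\alpha.
\label{eq:amp}
\end{equation}
The min-max value is $c$. The min-max scheme decides $\bH_0$ when $-z_-\le X\le z_+$. When $\pm X>z_\pm$, it decides $\bH_1$ with the estimate $\pm m_\pm(\pm X)$, where
\begin{equation}
c\,m_\pm'(x)=\phi\big(x-m_\pm(x)\big),\qquad m_\pm(z_\pm)=a_\pm.
\label{eq:ode}
\end{equation}
\end{proposition}
\begin{IEEEproof}
The integral in \eqref{eq:amp} is finite exactly when $c$ exceeds the maximum of $\phi$ on the range of integration. Where finite, it is continuous and strictly decreasing in $c$ and in $z_\pm$, and it tends to infinity at the edge of that region. Let $\bar c_\pm>\phi(0)$ be the value for which the integral over all of $\Real$ equals $b_\pm-a_\pm$. The first equation then defines a continuous function $z_\pm(c)$ on $(0,\bar c_\pm)$ that decreases strictly from $+\infty$ to $-\infty$. So the second equation has exactly one solution $c$. Since $\alpha<1$, we have $-z_-<z_+$.

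Along a solution of \eqref{eq:ode}, the variable $u=x-m_\pm(x)$ satisfies $u'=1-\phi(u)/c$. It therefore increases from $z_\pm-a_\pm$ to infinity, and $dm_\pm/du=\phi(u)/(c-\phi(u))$. By \eqref{eq:amp}, $m_\pm$ increases from $a_\pm$ to $b_\pm$. Since $\phi(x-m_\pm)\,dx=c\,dm_\pm$, the hit measure is $(1-\alpha)\nu_0+c\nu_1$.

It remains to exhibit a weight. Let $m(X)$ be the output of the scheme, with $m=0$ for the decision $\bH_0$. This function is nondecreasing, so $H(X)=\int_0^Xm(x)\,dx$ is convex. Let $H^*$ be its Legendre transform and put $w(\theta)=\exp(\theta^2/2-H^*(\theta))$. Then
\begin{equation}
w(\theta)\phi(X-\theta)=\phi(X)\exp\big(\theta X-H^*(\theta)\big),
\end{equation}
which is maximized at $\theta=m(X)$. Theorem~\ref{th:minmax}(i) shows that the scheme is min-max, and Corollary~\ref{co:unique} shows that it is unique.
\end{IEEEproof}

The classical GLR test can be much worse. It outputs a value $x\in(a_+,b_+)$ only if $X=x$. If it decides $\bH_1$ there, it does so for all larger $X$, which forces $\alpha\ge\Psi(x)$. When $\alpha<\Psi(a_+)$, it therefore never outputs amplitudes in some open interval just above $a_+$. Its worst-case probability of success is then exactly zero for small $\Delta$, whereas the optimum is $2c\Delta(1+o(1))$.

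\section{Application to Detection and Localization in Gaussian Noise}
In localization problems the parameter enters the signal nonlinearly, and the possible signals form a curved set. Let $\Theta_1\subset\Real^N$ be a smooth, compact, connected $d$-dimensional submanifold without boundary that does not contain the origin. We give it the geodesic distance and the volume measure $\nu_1$. The hypotheses are
\begin{equation}
\bH_0:\ X\sim\mathcal N(0,\sigma^2I),\qquad\bH_1:\ X\sim\mathcal N(\theta,\sigma^2I),\quad\theta\in\Theta_1.
\end{equation}
Fix a false alarm level $\alpha\in(0,1)$ and let $c_\sigma$ be the min-max value. Let $c_\sigma^{\rm GLR}$ be the largest $c'$ for which the classical GLR test of level $\alpha$ has hit measure at least $c'\nu_1$. By Theorem~\ref{th:minmax}(iv), this is its limiting worst-case performance.

Write $\Scal$ for the scalar curvature of $\Theta_1$ and $\nabla^2$ for its Laplace--Beltrami operator. Let $\Lambda$ be the smallest eigenvalue of $-4\nabla^2+\Scal$, known in geometry as Perelman's functional \cite{Pe}, and let $\psi$ be the corresponding smooth positive eigenfunction. Eigenvalue problems for least favorable priors also arise for squared error on manifolds \cite{BL}. The computation below follows Weyl's treatment of tubes \cite{We}.

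\begin{theorem}\label{th:curvature}
As $\sigma\to0$,
\begin{equation}
(2\pi\sigma^2)^{d/2}c_\sigma=1+\frac{\sigma^2}{2}\Lambda+O(\sigma^4),\qquad
(2\pi\sigma^2)^{d/2}c_\sigma^{\rm GLR}=1+\frac{\sigma^2}{2}\min_{\Theta_1}\Scal+O(\sigma^4).
\end{equation}
Unless the scalar curvature is constant, the classical GLR test fails to be min-max for all sufficiently small $\sigma$.
\end{theorem}
\begin{IEEEproof}
Fix a smooth function $g$ on $\Theta_1$. By compactness there is a constant $C$ such that, for all $\theta,\theta'\in\Theta_1$, with $h=\theta'-\theta$, and all $\xi$ normal to $\Theta_1$ at $\theta$,
\begin{equation}
|\langle\xi,h\rangle|\le C\|\xi\|\|h\|^2,\qquad|g(\theta')-g(\theta)-\langle\nabla g(\theta),h\rangle|\le C\|h\|^2.
\end{equation}
Let $D=\dist(0,\Theta_1)$ and fix $0<r<\min\{1/(4C),D/4\}$. Let $T$ be the set of points
\begin{equation}
X=\theta-\sigma^2\nabla g(\theta)+\xi,\qquad\theta\in\Theta_1,\quad\xi\text{ normal at }\theta,\quad\|\xi\|\le r.
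\label{eq:tube}
\end{equation}
At such a point,
\begin{equation}
\begin{split}
\sigma^2\log\frac{e^{g(\theta')}f(X|\theta')}{e^{g(\theta)}f(X|\theta)}
&=\sigma^2\big[g(\theta')-g(\theta)-\langle\nabla g(\theta),h\rangle\big]+\langle\xi,h\rangle-\tfrac12\|h\|^2\\
&\le\big(C\sigma^2-\tfrac14\big)\|h\|^2.
\end{split}
\end{equation}
For small $\sigma$, the point $\theta$ is thus the unique maximizer of $e^gf(X|\cdot)$ on $\Theta_1$, and the representation \eqref{eq:tube} is unique.

For small $\sigma$, the set $T$ contains every $X$ within $r/2$ of $\Theta_1$. Indeed, a maximizer $\theta$ for such an $X$ satisfies $\|X-\theta\|^2\le r^2/4+4\sigma^2\max|g|\le r^2$, and the first-order condition gives \eqref{eq:tube}. It follows that, for some $a>0$,
\begin{equation}
\int_{\Real^N\setminus T}\max_{\theta\in\Theta_1}f(X|\theta)\,dX=O(e^{-a/\sigma^2}).
\label{eq:tail}
\end{equation}

In tangent and normal coordinates, the differential of \eqref{eq:tube} is block triangular. Its determinant is $\det(I-\sigma^2\Hess g-A_\xi)$, where $A_\xi$ is the shape operator. This is positive for small $\sigma$, since $\|A_\xi\|\le2Cr<1/2$. Outputting $\theta$ on $T$ therefore produces a hit measure with density
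\begin{equation}
s_g(\theta)=(2\pi\sigma^2)^{-d/2}\,e^{-\sigma^2\|\nabla g\|^2/2}\,\Exp\big[\det(I-\sigma^2\Hess g-A_\xi);\ \|\xi\|\le r\big]
\end{equation}
with respect to $\nu_1$, where $\xi\sim\mathcal N(0,\sigma^2I)$ on the normal space at $\theta$.

The determinant is a polynomial in $\sigma^2$ and $\xi$. Its odd terms in $\xi$ have mean zero, and removing the truncation causes an exponentially small error. If $\{n_j\}$ is an orthonormal basis of the normal space, the Gauss equation gives
\begin{equation}
\tfrac12\,\Exp\big[(\operatorname{tr}A_\xi)^2-\operatorname{tr}A_\xi^2\big]=\frac{\sigma^2}{2}\sum_j\big[(\operatorname{tr}A_{n_j})^2-\operatorname{tr}A_{n_j}^2\big]=\frac{\sigma^2}{2}\Scal.
\end{equation}
Hence, uniformly on $\Theta_1$,
\begin{equation}
(2\pi\sigma^2)^{d/2}s_g=1+\frac{\sigma^2}{2}\big(\Scal-2\nabla^2g-\|\nabla g\|^2\big)+O(\sigma^4).
\label{eq:sg}
\end{equation}

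First take $g=2\log\psi$. The expression in parentheses is then $\Scal-4\nabla^2\psi/\psi=\Lambda$. The set $T$ stays away from the origin, so deciding $\bH_1$ exactly on $T$ meets the false alarm constraint for small $\sigma$. Thus $c_\sigma\ge\min s_g$. In the other direction, apply \eqref{eq:weak} to a min-max scheme, with $w=e^g$ on $\Theta_1$ and $w=0$ on $\Theta_0$. Together with \eqref{eq:tail}, this gives
\begin{equation}
c_\sigma\int e^g\,d\nu_1\le\Phi(w)=\int e^gs_g\,d\nu_1+O(e^{-a/\sigma^2}).
\end{equation}
These two bounds and \eqref{eq:sg} prove the first expansion.

Next take $g=0$. The classical GLR test compares $\|X\|^2-\dist(X,\Theta_1)^2$ with a threshold. Under $\bH_0$ this statistic tends to $-D^2$ in probability, so the threshold is negative for small $\sigma$. The statistic is positive on $T$. By \eqref{eq:tail}, the hit measure of the test on $\Theta_1$ is $s_0\nu_1$ plus a positive measure of exponentially small mass. Hence $c_\sigma^{\rm GLR}\ge\min s_0$. Evaluating this hit measure on a ball of radius $\sigma^2$ about a minimizer of $\Scal$, and using \eqref{eq:sg}, gives the matching upper bound.

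Finally, normalize $\int\psi^2d\nu_1=1$. Then $\Lambda=\int(4\|\nabla\psi\|^2+\Scal\,\psi^2)\,d\nu_1$. Since $\psi>0$, this exceeds $\min\Scal$ unless $\Scal$ is constant.
\end{IEEEproof}

\section{Conclusion}
The finite-sample-size optimality of weighted GLR tests for joint detection and estimation requires neither finite parameter sets nor known priors. For the probability of a correct decision with a small estimation error, these tests form a complete class, and on compact parameter sets one of them solves the min-max problem. The unweighted test is min-max exactly when its performance is the same at all parameter values under each hypothesis. Weak signals and nonconstant curvature can both prevent this. Our bounds hold at each sufficiently small tolerance and become tight as it vanishes. Proposition~\ref{pr:nocost} shows that this limit cannot in general be replaced by a fixed bounded cost.

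\end{document}
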